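\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\En}{\mathcal E}
\begin{document}

\title{\bfseries A Noise Window for Guiding Opinions to an Arbitrarily Placed Leader via One Noisy Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which noise strengths allow one noisy agent to bring a whole Hegselmann--Krause group to a closed-minded leader, wherever the leader and the $n$ agents start. Opinions lie on the line or in the plane, the confidence threshold is $\epsilon$, and the noise is i.i.d.\ with mean zero and support equal to the ball of radius $\delta$. For $n\ge3$ and a leader who counts as one agent, we prove that the strategy succeeds almost surely from every initial state if and only if
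\[
\frac{n-2}{n-1}\,\epsilon<\delta\le\frac{n-1}{n}\,\epsilon .
\]
The cause is a quorum effect: the leader cannot retain the noisy agent until its following reaches a size fixed by $\delta$. We also determine the window for a leader of any weight. When the weight can be chosen, the infimum of the successful strengths is $\epsilon/n$. Finally, for uniform noise on the line, a fixed weight and $\delta$ at the top of the window, a following of $n-1$ agents started at the leader holds together for a time $\exp((c+o(1))\,n\log^2n)$, in probability, with an explicit constant $c$.
\end{abstract}

\textbf{Keywords}: Hegselmann--Krause model, noise intervention, soft control, quorum, stopping time

\section{Introduction}

A basic problem of opinion dynamics is how little intervention suffices to bring a divided group to a prescribed opinion. In the Hegselmann--Krause (HK) model \cite{HK}, each agent repeatedly adopts the average of the opinions within a confidence threshold $\epsilon$ of its own. Left alone, the group often freezes into separate clusters. Su, Chen and Hong \cite{SCH} proved that weak noise acting on all agents removes this fragmentation on a bounded interval. The result was later extended to the line \cite{Full} and the plane \cite{High}.

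Su, Chen and Yu \cite{SCY} turned this effect into a very economical strategy. Noise of strength $\delta\le\epsilon/2n$ is given to one agent in the lowest cluster, and a leader with a fixed opinion is placed above all the clusters. The noisy agent collects the clusters on its way up, and the whole group ends near the leader. The leader here must be an extremist. Remark 4.2 of \cite{SCY} cautions that one noisy agent may fail when the leader lies between the clusters, and suggests giving noise to more agents.

The closest later results keep only one half of this strategy. With one noisy agent and no leader, the group synchronizes on a bounded interval for all strengths up to $\epsilon$ \cite{Control}. With stubborn agents at an arbitrary point of a bounded interval, the group gathers near them if \emph{every} other agent receives noise of strength below $\epsilon/(2n+2)$ \cite[Theorem 2.2(c)]{Frag}. In all these results the noise may be made as weak as one likes.

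In this paper we keep the single noisy agent and ask a question that, to our knowledge, has not been considered: \emph{can the noise strength be tuned so that the position of the leader no longer matters?} There is an apparent obstruction. Under weak noise, the leader may capture the noisy agent before it has met everybody. Under strong noise, the agent escapes even after the work is done. A successful agent has to keep leaving while somebody is missing and stay once nobody is, although its noise is i.i.d.\ and uses no information about the state.

The HK rule produces exactly this behavior. When the noisy agent loses sight of the leader, the leader pulls the other followers away from it, and this effect is weaker in a larger following. Each noise strength therefore determines a \emph{quorum}, the least size of a following that cannot break apart. We consider mean-zero noise whose support is a ball, in dimensions one and two. If the quorum is at most $n$, we prove that the leader almost surely acquires a permanent following of at least that size, from any initial state. The strategy succeeds from every initial state precisely when the quorum equals $n$. The successful strengths thus form a window bounded away from zero, which we compute for every weight of the leader. With a light leader, covert noise of order $\epsilon/n$ is enough.

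Two tools are borrowed. One is the HK energy function \cite{RMF,Mart}; energy bounds with closed-minded agents appear in \cite{CW}. The other is the practice of treating the noise as a control that is realized with positive probability \cite{Chen,Control}.

Section \ref{form} sets up the model. Section \ref{quorum} proves the quorum theorem and Section \ref{soft} deduces the window. Section \ref{time} estimates how long an incomplete following holds together. Sections \ref{ex} and \ref{concl} contain examples and conclusions.

\section{Preliminaries and Formulation}\label{form}

The agents $\V=\{1,\dots,n\}$ have opinions $x_i(t)\in\mathbb R^d$, and the leader $l$ has the fixed opinion $x_l(t)=A$. Agents have weight $w_i=1$ and the leader has weight $w_l=w>0$. Put
\[
\mathcal N_i(t)=\{j\in\V\cup\{l\}:|x_j(t)-x_i(t)|\le\epsilon\},\qquad
m_i(t)=\frac{\sum_{j\in\mathcal N_i(t)}w_jx_j(t)}{\sum_{j\in\mathcal N_i(t)}w_j},
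\]
where $|\cdot|$ is the Euclidean norm. Note that each agent is its own neighbor. The dynamics is
\begin{equation}\label{model}
x_i(t+1)=m_i(t)+I_{\{i=1\}}\xi(t+1),\qquad i\in\V.
\end{equation}
Throughout, the noises $\xi(t)$ are i.i.d., with
\begin{equation}\label{noise}
\mathbf E\,\xi(1)=0,\qquad \operatorname{supp}\xi(1)=\{v:|v|\le\delta\},\qquad\delta>0.
\end{equation}
The model of \cite{SCY} with neutral noise is the case $d=1$, $w=1$ and $\xi$ uniform. By translation and scaling, \emph{we take $A=0$ and $\epsilon=1$ from now on}. We write $M=n+w$.

Agents $2,\dots,n$ are called \emph{quiet}. A \emph{cluster} is a maximal set of quiet agents with the same opinion. Clusters never split, so fewer than $n$ mergers of clusters can occur. A \emph{component} is a connected component of the neighbor graph on $\V\cup\{l\}$. Its opinions form a set of diameter at most $n$.

\begin{defn}
(i) The system \emph{settles with $k$ followers} if there is a set $F\subset\V$ with $1\in F$ and $|F|=k$ such that, from some time on, $F\cup\{l\}$ is a component, the quiet members of $F$ share an opinion $y(t)$, and the agents outside $F$ do not move.

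(ii) The strategy is \emph{universal} if there is $\phi<\infty$ such that for every initial state, almost surely (a.s.),
\[
\limsup_{t\to\infty}\max_{i\in\V}|x_i(t)|\le\phi .
\]
\end{defn}

Since all initial states are allowed, universality covers every position of the leader relative to the group. Define the thresholds and the \emph{quorum} by
\begin{equation}\label{theta}
\theta_k=\max\Big\{\frac{w}{1+w},\ \min(w,1)\,\frac{k-1}{k}\Big\},\qquad
K=\min\{k\ge1:\delta\le\theta_k\},
\end{equation}
with $\min\emptyset=\infty$. Also let
\[
\rho_k(a)=\begin{cases}a,&0<a\le w/(1+w),\\ ak/(k-1),&a>w/(1+w),\end{cases}
\]
where $a/0=\infty$. Then
\begin{equation}\label{equiv}
a\le\theta_k\iff\rho_k(a)\le\min(w,1).
\end{equation}
Write $\rho_k=\rho_k(\delta)$. Set $r_k=(1+1/w)\rho_k$ for $k\ge K$, and $r_k=\infty$ for $k<K$.

By (\ref{noise}) and compactness, $\pi(\eta)=\inf_{|v|\le\delta}P\{|\xi(1)-v|\le\eta\}$ is positive for every $\eta>0$. Suppose a protocol prescribes, for at most $N$ steps, balls of radius at least $\eta$ whose centers lie in the support and may depend on the past. Then the noise follows the protocol with probability at least $\pi(\eta)^N$. We combine this with the following standard fact.

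\begin{lem}\label{levy}
Let $B$ be a set of states and $H$ an event with $\inf_{x\in B}P_x(H)>0$. A.s., if $B$ is visited infinitely often, then $H$ occurs for infinitely many time shifts of the trajectory.
\end{lem}
\begin{proof}
Let $H_m$ be the event that $H$ occurs for some shift by at least $m$. At each visit to $B$ after time $m$, the conditional probability of $H_m$ is at least $\inf_BP_x(H)$. By L\'evy's zero--one law, these conditional probabilities converge a.s.\ to $I_{H_m}$.
\end{proof}

We also need two properties of a single averaging step.

\begin{lem}\label{geom}
(a) If $j\in\V\cup\{l\}$ is not in the component of agent $i$, then $|m_i-x_j|>1/2$.

(b) Let $0<\beta\le1\le s\le R$, and let all neighbors of $i$ have norm at most $s$. Suppose that among the agents in $\mathcal N_i$, either one has norm at most $s-\beta$, or two are at least $\beta$ apart. Then $|m_i|\le s-\beta^2/(2M^2R)$.
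\end{lem}
\begin{proof}
(a) Every neighbor of $i$ is closer to $x_i$ than to $x_j$. The points with this property form a half-space at distance $|x_i-x_j|/2>1/2$ from $x_j$.

(b) Write $m_i=\sum_j\alpha_jx_j$, where each agent in $\mathcal N_i$ has $\alpha_j\ge1/M$. In the first case $|m_i|\le s-\beta/M$. In the second,
\[
|m_i|^2=\sum_j\alpha_j|x_j|^2-\sum_{j<j'}\alpha_j\alpha_{j'}|x_j-x_{j'}|^2\le s^2-\beta^2/M^2 .\qedhere
\]
\end{proof}

\section{Quorum of the noisy system}\label{quorum}

The main theorem describes the long-run behavior from an arbitrary initial state.

\begin{thm}\label{main}
Consider the system (\ref{model})--(\ref{noise}) with $n\ge1$ and $w>0$.
\begin{enumerate}
\item[(a)] Let $K\le n$ and $d\in\{1,2\}$. From every initial state, a.s.\ the system settles with $k$ followers for some random $k\in\{K,\dots,n\}$, and
\begin{equation}\label{limits}
\limsup_{t\to\infty}|x_1(t)|=r_k,\qquad
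\limsup_{t\to\infty}|y(t)|=\rho_k/w\quad(\text{if }k\ge2).
\end{equation}
For $d\ge3$, the same holds a.s.\ on the event that $|x_1(t)|$ does not tend to infinity.
\item[(b)] Each $k$ with $K\le k\le n$ occurs with probability one from some initial state.
\item[(c)] If $K>n$, then $\limsup_{t\to\infty}|x_1(t)|=\infty$ a.s.\ from every initial state.
\end{enumerate}
\end{thm}

For $w=1$ the quorum is $1$ when $\delta\le1/2$, is $\lceil1/(1-\delta)\rceil$ when $1/2<\delta<1$, and is infinite when $\delta\ge1$. Under (\ref{noise}), it depends on the law of the noise only through $\delta$.

The proof cannot proceed by absorbing one cluster after another, as in \cite{SCY}. At the present strengths an encounter may tear agent 1 from its cluster, and in the plane it may set off further encounters. We use instead a potential that decreases however these encounters end, together with a separate argument that returns the system to a bounded set.

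First consider the \emph{reduced system of size $k$}. It consists only of the leader, agent 1, and one cluster of $k-1$ agents with opinion $y$. For $k=1$ we keep $y$ as an auxiliary point of weight zero, which starts at $x_1$ and stays put when it has no other neighbor. Put $u=x_1-y$ and $\chi(t)=I_{\{|x_1(t)|>1\}}$. If $|y(t)|\le1$ and $|u(t)|\le1$, then (\ref{model}) reads
\begin{equation}\label{red}
y(t+1)=\frac{ky(t)+u(t)}{k+w},\qquad
u(t+1)=\xi(t+1)+\chi(t)\,\frac wk\,y(t+1).
\end{equation}
The last term is the source of the quorum effect. If (\ref{red}) applies at times $t-1$ and $t$, then
\begin{equation}\label{ar}
y(t+1)=a_ty(t)+\frac{\xi(t)}{k+w},\qquad a_t=\frac{k+\chi(t-1)w/k}{k+w}.
\end{equation}

Let $\delta'=\min\{\delta,(1+\theta_n)/2\}<1$. Then $\delta'=\delta$ if $K\le n$, and $\delta'>\theta_k$ whenever $k\le n$ and $k<K$. The next four lemmas are proved in the Appendix.

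\begin{lem}\label{steer}
Let $k\le n$, $0<r<r_k$ and $\beta>0$. There are $\gamma,p>0$ with the following property. Start the reduced system with $|x_1|,|y|\le\gamma$, and let $e$ be any unit vector. With probability at least $p$, $|x_1|$ reaches a value at least $r$, and up to and including the first such time, $|\xi|\le\delta'$ and $x_1$ stays within $\beta$ of the half-line $\mathbb R_+e$.
\end{lem}

\begin{lem}\label{trap}
Let $K\le k\le n$. The set $S_k=\{|y|<\rho_k/w,\ |u|\le\rho_k\}$ is invariant for the reduced system. On $S_k$ the $k$ agents are connected to the leader and have norm less than $r_k$. From any state in $S_k$, a.s.\ every point of norm $r_k$ is a limit point of $x_1(t)$, and (\ref{limits}) holds.
\end{lem}

Return to the full system. Call a state \emph{$\gamma$-resting} if every component has diameter at most $\gamma$ and contains at most one cluster. Define the energy, with the sum over unordered pairs in $\V\cup\{l\}$, by
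\[
\En(x)=\sum_{\{i,j\}}w_iw_j\min\{|x_i-x_j|^2,1\}\in[0,M^2].
\]

\begin{lem}\label{relax}
For $0<\gamma\le1$ there are $\kappa,\eta_0>0$ and $N\ge1$ such that the following holds from every state. If the noise satisfies $|\xi|\le\eta_0$, then the first $\gamma$-resting time $t\ge1$ is at most $N$. If moreover $x(0)$ has a component of diameter greater than $\gamma$, then $\En(x(t))\le\En(x(0))-3\kappa/4$ at that time.
\end{lem}

\begin{lem}\label{merge}
There are $L>n$ and $p>0$ such that, from every state in which $|x_1|\ge L$ and the component of agent 1 contains at least two clusters, a merger occurs with probability at least $p$.
\end{lem}

Let $G$ be the event that the system settles with some $k\ge K$ followers and (\ref{limits}) holds. It is invariant under time shifts. Let $B_R$ be the set of states with $\max_i|x_i|\le R$.

\begin{prop}\label{gather}
For every $R\ge2$ there is $p>0$ such that, from every state in $B_{R-1}$, $P(G)\ge p$ if $K\le n$, and $P\{\sup_t|x_1(t)|\ge R\}\ge p$ if $K>n$.
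\end{prop}

\begin{proof}
Set
\[
\beta=\min\Big\{\frac\delta4,\frac1{12},\frac{1-\delta'}3\Big\},\qquad c=\frac{\beta^2}{2M^2R}.
\]
Choose $\gamma\le\min\{\beta,\delta/(2w)\}$ small enough for Lemma \ref{steer} to apply, for every $k\le n$, with $r=\min\{R,r_k-\beta\}$. Take $N$ and $\eta_0$ from Lemma \ref{relax}, and let $\eta=\min\{\eta_0,c/(2N),1/4\}$. Below, ``resting'' means $\gamma$-resting.

Noise with $|\xi|\le\eta$ takes any state in $B_{R-1}$ to a resting state in $B_R$ within $N$ steps. We now describe a \emph{round}. With probability bounded below, it leads from a resting state in $B_R$ to another one and lowers
\[
\Phi(x)=\sum_{i\in\V}(2n)^{2|x_i|/c}
\]
by at least $1/2$.

Let the round start at time $0$. Call a cluster \emph{free} if it is a whole component at time $0$. It is \emph{touched} when it first has a neighbor outside itself. Let $U(t)$ consist of all agents except those in free clusters not touched by time $t$, and put
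\[
s(t)=\max_{i\in U(t)}|x_i(0)|\le R.
\]
Agents outside $U(t)$ are still at their initial positions at time $t+1$.

\emph{Step 1.} In each of two cases, we reach a stopping time $t_0$ at which
\begin{equation}\label{low}
s(t_0)>1\quad\text{and}\quad|m_i(t_0)|\le s(t_0)-c\quad\text{for all }i\in U(t_0).
\end{equation}

\emph{Case 1: the component $P$ of agent 1 does not contain the leader.} Then $s(0)>1$. The members of $P$ have a common average $m$, and $1/2<|m|\le s(0)$ by Lemma \ref{geom}(a). Prescribe $\xi(1)$ within $\beta$ of $-2\beta m/|m|$. Then $|\xi(1)|\le1/4$ and $|x_1(1)|\le s(0)-\beta$.

At time $1$, all members of $U(1)$ have norm at most $s(1)$. Each member of $P$ has agent 1 as a neighbor. Any other member of $U(0)$ belongs to the cluster at the leader, and has norm at most $\gamma\le s(1)-\beta$. Each member of $U(1)\setminus U(0)$ has a neighbor in $U(0)$, at distance greater than $1/2-1/4\ge\beta$ by Lemma \ref{geom}(a). Lemma \ref{geom}(b) now gives (\ref{low}) with $t_0=1$.

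\emph{Case 2: the component of the leader contains $k<n$ agents, including agent 1, and some free cluster has norm less than $r_k+1$.} Let $z$ be the opinion of a free cluster of least norm, and $\sigma=|z|\in(1,R]$. Let $t_0$ be the first time a free cluster is touched. Up to and including $t_0$, the $k$ agents follow the reduced system. We claim that, with probability bounded below,
\begin{equation}\label{inside}
t_0<\infty\ \text{ and the $k$ agents have norm at most $\sigma-\beta$ at time }t_0.
\end{equation}

If $\sigma\ge r_k+1/2$, then $k\ge K$, and the reduced system starts in $S_k$ by the choice of $\gamma$. Since $\sigma<r_k+1$, Lemma \ref{trap} gives (\ref{inside}) a.s.

If $\sigma<r_k+1/2$, apply Lemma \ref{steer} with $e=z/\sigma$. On its event, let $t^*\ge1$ be the first time that $|x_1|\ge\sigma-1+2\beta$ in the reduced system. This time exists because $\sigma-1+2\beta\le\min\{R,r_k-\beta\}$. The averages taken before $t^*$ are convex combinations of $0$, $y(0)$ and values of $x_1$ before $t^*$. Hence, up to and including $t^*$,
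\[
|x_1|,|y|\le\sigma-1+2\beta+\delta'\le\sigma-\beta .
\]
Also $x_1(t^*)$ is within $\beta$ of a point $\lambda e$ with $\sigma-1+\beta\le\lambda\le\sigma$, so $|x_1(t^*)-z|\le1$. Thus $t_0\le t^*$, and (\ref{inside}) follows.

Under (\ref{inside}) we have $s(t_0)\ge\sigma$. Every member of $U(t_0)$ has norm at most $s(t_0)$ and has one of the $k$ agents as a neighbor. Lemma \ref{geom}(b) gives (\ref{low}).

\emph{Step 2.} Prescribe $|\xi|\le\eta$ until the next resting time $t_1\in(t_0,t_0+N]$. We show by induction that, for $t_0\le t<t_1$,
\begin{equation}\label{ind}
|m_i(t)|\le s(t)-c+(t-t_0)\eta\qquad\text{for all }i\in U(t).
\end{equation}
Assume this at time $t$. At time $t+1$, the members of $U(t)$ and the leader have norm at most
\begin{equation}\label{ind2}
s(t)-c+(t+1-t_0)\eta\le s(t)-c/2.
\end{equation}
The members of $U(t+1)\setminus U(t)$ have norm at most $s(t+1)$. By Lemma \ref{geom}(a), they are more than $1/2-\eta\ge\beta$ away from every member of $U(t)$. Now let $i\in U(t+1)$. If all its neighbors lie in $U(t)\cup\{l\}$, then $|m_i(t+1)|$ is at most the left side of (\ref{ind2}). Otherwise $i$ has neighbors in both $U(t)$ and $U(t+1)\setminus U(t)$, because only members of $U(t)$ have moved. Then $|m_i(t+1)|\le s(t+1)-c$ by Lemma \ref{geom}(b). This proves (\ref{ind}).

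Let $U=U(t_1-1)$ and $s=s(t_1-1)$. At time $t_1$ the members of $U$ have norm at most $s-c/2$, and the other agents have not moved. In particular the state is in $B_R$. The contribution of $U$ to $\Phi$ was at least $(2n)^{2s/c}$, and is now at most $n(2n)^{2s/c-1}$, which is half of that. So $\Phi$ has dropped by at least $1/2$.

\emph{Step 3.} Since $\Phi$ is bounded on $B_R$, the number of consecutive successful rounds is bounded. By the strong Markov property, with probability bounded below we reach a resting state where neither case applies. There the component of the leader contains $k$ agents, including agent 1, and either $k=n$ or all free clusters have norm at least $r_k+1$. The second alternative forces $k\ge K$.

If $K\le n$, then $k\ge K$ in both alternatives. By Lemma \ref{trap}, no free cluster is ever touched and $G$ occurs a.s. If $K>n$, then $k=n$, and Lemma \ref{steer} takes $|x_1|$ to $R$ with probability bounded below.
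\end{proof}

\noindent\emph{Proof of Theorem \ref{main}.}
(a) Here $\delta\le\theta_n<1$. There are only finitely many mergers. By Lemmas \ref{levy} and \ref{merge}, a.s.\ there is a time after which the component of agent 1 contains at most one cluster whenever $|x_1|\ge L$. Let $\Lambda(t)$ be the largest norm of an agent outside that component, or $0$ if there is none. After this time,
\begin{equation}\label{Lam}
\Lambda(t+1)\le\max\{\Lambda(t),L+n\}.
\end{equation}
Indeed, an agent outside the component at time $t$ moves to a point of norm at most $\Lambda(t)$. If $|x_1(t)|<L$, a quiet agent inside it moves to a point of norm at most $L+n$. If $|x_1(t)|\ge L$, the component consists of agent 1 and at most one cluster. They take the same average and are still neighbors at time $t+1$, since $\delta<1$.

By (\ref{Lam}), $\Lambda$ is a.s.\ bounded. Since $\max_i|x_i|\le\max\{\Lambda,|x_1|+n\}$, either $|x_1(t)|\to\infty$, or $B_{R-1}$ is visited infinitely often for some integer $R\ge2$. In the latter case $G$ occurs a.s., by Proposition \ref{gather} and Lemma \ref{levy}.

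Suppose $|x_1(t)|\to\infty$. From some time on, the members of the component of agent 1 are all neighbors of each other and none of them leaves. So the component is eventually a fixed set of $k$ agents, whose barycenter moves by $\xi(t)/k$ at each step. This implies $|\xi(1)+\dots+\xi(t)|\to\infty$. For $d\le2$ that event has probability zero, because a random walk with bounded mean-zero steps in these dimensions returns infinitely often to every neighborhood of the origin \cite{CF}.

(b) Put agents $1,\dots,k$ at $0$ and the rest at one point of norm at least $r_k+1$, and apply Lemma \ref{trap}.

(c) If $x_1$ is bounded, then so are the quiet opinions, which are convex combinations of $0$, initial opinions and values of $x_1$. The trajectory then stays in $B_{R-1}$ for some integer $R\ge2$. This has probability zero by Proposition \ref{gather} and Lemma \ref{levy}. \hfill$\Box$

\section{Soft control with an arbitrarily placed leader}\label{soft}

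We can now answer the question of the Introduction.

\begin{thm}\label{window}
Let $n\ge2$, $w>0$ and $d\in\{1,2\}$, and assume (\ref{noise}). The strategy is universal if and only if
\begin{equation}\label{win}
\theta_{n-1}<\delta\le\theta_n .
\end{equation}
In that case, from every initial state, a.s.\ all quiet agents share an opinion $y(t)$ after a finite time, and
\begin{gather}
\limsup_{t\to\infty}|y(t)|=\frac{n\delta}{(n-1)w},\qquad
\limsup_{t\to\infty}|x_1(t)|=\Big(1+\frac1w\Big)\frac{n\delta}{n-1},\label{err}\\
\limsup_{t\to\infty}\frac1t\sum_{j=1}^t|x_i(j)|^2\le\frac{\mathbf E|\xi(1)|^2}{2w(n-1)},\qquad i\ge2.\label{ms}
\end{gather}
\end{thm}

\begin{rem}
For $w=1$ and $n\ge3$, (\ref{win}) is $\frac{n-2}{n-1}<\delta\le\frac{n-1}n$. The largest deviations (\ref{err}) are then of the order of the confidence threshold. They are rare for the quiet agents, whose root mean square error is $O(n^{-1/2})$ by (\ref{ms}).
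\end{rem}

\begin{rem}
The assumptions $d\le2$ and $\mathbf E\,\xi(1)=0$ are needed. If either is dropped, the random walk with steps $\xi(t)$ is transient. Agent 1, started alone at a suitable distant point, then has positive probability of escaping to infinity without meeting anybody.
\end{rem}

\noindent\emph{Proof of Theorem \ref{window}.}
Condition (\ref{win}) says that $K=n$. If $K>n$, universality fails by Theorem \ref{main}(c). If $K<n$, take the initial state in the proof of Theorem \ref{main}(b) with $k=K$. The other agents never move and may be arbitrarily far away, so no $\phi$ works. If $K=n$, Theorem \ref{main}(a) gives universality and (\ref{err}), since $\delta>w/(1+w)$.

It remains to prove (\ref{ms}). The proof of Theorem \ref{main}(a) shows that the whole system a.s.\ enters $S_n$. Afterwards (\ref{ar}) holds with $k=n$ and $0\le a_t\le\lambda=(n+w/n)/(n+w)$. Square (\ref{ar}) and average over time. The vector $a_ty(t)$ is bounded and is determined by $\xi(1),\dots,\xi(t-1)$. So the cross terms are bounded martingale differences, and their average tends to $0$ a.s. The left side of (\ref{ms}) is therefore at most
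\[
\frac{\mathbf E|\xi(1)|^2}{(n+w)^2(1-\lambda^2)}=\frac{\mathbf E|\xi(1)|^2}{(n+w)^2-(n+w/n)^2}\le\frac{\mathbf E|\xi(1)|^2}{2w(n-1)}.
\]
\hfill$\Box$

The weight of the leader decides how covert a universal strategy can be.

\begin{cor}\label{covert}
Let $n\ge3$ and $d\in\{1,2\}$. The window (\ref{win}) is nonempty if and only if $1/(n-1)<w<n-1$. A noise satisfying (\ref{noise}) gives a universal strategy for some weight $w$ if and only if $1/n<\delta\le1-1/n$.
\end{cor}
\begin{proof}
By (\ref{theta}), $\theta_n>\theta_{n-1}$ exactly when $\min(w,1)(n-1)/n>w/(1+w)$, which is the stated range of $w$. In that range, (\ref{win}) implies $\delta>w/(1+w)>1/n$ and $\delta\le1-1/n$. Conversely, for such $\delta$ take $w=n\delta/(n-1)$. Then $1/(n-1)<w\le1$ and $\theta_{n-1}<\theta_n=\delta$.
\end{proof}

In particular, no weight of the leader makes the strengths $\delta\le1/2n$ of \cite{SCY} universal.

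\section{Stopping time of leaving the leader}\label{time}

Inside the window, a following of $n-1$ agents can only just break apart. We now measure the resulting delay. Let agents $1,\dots,n-1$ start at $0$, and let $|x_n(0)|>3$. Write $y$ for the opinion of agents $2,\dots,n-1$, put $u=x_1-y$, and define
\[
\tau=\inf\{t:|y(t)|>1\text{ or }|u(t)|>1\}.
\]
Let $T$ be the first time that all agents are in the component of the leader. Before $\tau$ we have $|x_1|\le2$ and agent $n$ is isolated, so $T\ge\tau$.

\begin{thm}\label{stop}
Let $d=1$, let $\xi$ be uniform on $[-\delta,\delta]$, fix $w>0$, and let $n\to\infty$. Put $c_w=2/w$ if $w<1$, and $c_w=1/(2w)$ if $w\ge1$. For the initial state above:
\begin{enumerate}
\item[(a)] if $\delta=\delta(n)$ satisfies (\ref{win}), then for every $c<c_w$,
\[
P\{T\ge\tau>\exp(c\,n\log^2n)\}\to1;
\]
\item[(b)] if $\delta=\theta_n$, then $\dfrac{\log\tau}{n\log^2n}\to c_w$ in probability.
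\end{enumerate}
\end{thm}

\begin{rem}
For $T$ itself we prove only almost sure finiteness (Theorem \ref{window}) and the lower bound in (a).
\end{rem}

\noindent\emph{Proof of Theorem \ref{stop}.}
Take $n$ large, and put
\[
k=n-1,\quad\mu=\min(w,1),\quad\rho=\frac{\delta k}{k-1},\quad g=\frac w{k+w},\quad\lambda=1-g+\frac gk .
\]
Condition (\ref{win}) becomes $0<\rho-\mu\le\mu/(k^2-1)$, with equality on the right when $\delta=\theta_n$. Let $h=\rho-w$ if $w<1$, and $h=k(\rho-1)$ if $w\ge1$. With $H=\log(1/h)$, we get $H\to\infty$ and
\begin{equation}\label{rate}
\frac{H^2}{2g}\ge(c_w+o(1))\,n\log^2n,\qquad\text{with equality if }\delta=\theta_n .
\end{equation}

Let $Z(t)=\rho-wy(t)$ and $\zeta(t)=\delta-\xi(t)$, so that $\zeta(t)$ is uniform on $[0,2\delta]$. We have $Z(1)=\rho$ and $(1-\lambda)\rho=g\delta$. Hence (\ref{ar}) gives, for $1\le t<\tau$,
\begin{equation}\label{Z}
Z(t+1)=a_tZ(t)+(\lambda-a_t)\rho+g\zeta(t),\qquad a_t\in\{1-g,\lambda\}.
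\end{equation}
In particular $Z\ge0$. When $\chi(t)=1$, (\ref{red}) gives
\begin{equation}\label{uZ}
u(t+1)=\rho-\zeta(t+1)-Z(t+1)/k .
\end{equation}

(a) By symmetry it suffices to consider exits with $y(\tau)>1$ or $u(\tau)>1$. Each such exit requires $Z(\tau)<h$. Indeed, if $w<1$, then $u(\tau)\le\rho<1$, and $y(\tau)>1$ is the same as $Z(\tau)<h$. If $w\ge1$, then (\ref{red}) keeps $y\le1/w$ up to and including $\tau$. So $u(\tau)>1$, which needs $\chi(\tau-1)=1$, and (\ref{uZ}) gives $Z(\tau)<h$.

By (\ref{Z}), for $1\le t<\tau$,
\[
Z(t+1)\ge(1-g)^t\rho+\sum_{j=0}^{t-1}g(1-g)^j\zeta(t-j).
\]
Let $J$ be the largest integer with $(1-g)^J\rho\ge h$, so that $J\sim H/g$. Such an exit at time $t+1$ requires $t>J$ and $\sum_{j<J}g(1-g)^j\zeta(t-j)<h$. By the formula for the volume of a simplex, the last event has probability at most
\[
\frac{h^J}{J!\,(2\delta g)^J(1-g)^{J(J-1)/2}}
\le\Big(\frac{\mathrm e\sqrt{\rho h}}{2\delta gJ}\Big)^J\le h^{J/2},
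\]
where we used $gJ\to\infty$. Thus $P\{\tau\le t\}\le2t\exp(-JH/2)$, and (\ref{rate}) proves (a).

(b) Since $\mu(1+1/w)>1$, we can fix $0<b\le\mu/8$ such that $(\rho-2b)/w+\delta-b>1$ for all large $n$. Then $Z(t)\le2b$ and $\zeta(t)\le b$ imply $x_1(t)>1$, and hence $a_{t+1}=\lambda$. Starting at any time before $\tau$, the following three stages force an exit, if one has not occurred along the way.

First require $\zeta\le b$ for $Cn$ steps. By (\ref{Z}), $Z(t+1)\le\lambda Z(t)+g(b+\rho/k)$. The fixed point of this bound tends to $b$, the starting value of $Z$ is bounded, and $1-\lambda\sim w/n$. So for a suitable integer $C=C(w)$ we arrive at $Z\le2b$ and $a_t=\lambda$. Both persist while $\zeta\le b$.

Next let $J'\sim H/g$ be the least integer with $\lambda^{J'}\le h$. Number the next $J'$ values of $\zeta$ backwards by $j=J'-1,\dots,0$, and require the one numbered $j$ to be at most $h\lambda^{-j}/(4gJ')$. These bounds are below $b$ for large $n$. By (\ref{Z}) we then have $Z\le2bh+h/4\le h/2$. For $w<1$ this is already an exit.

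Finally require $\zeta<h/(2k)$ once. For $w\ge1$, (\ref{uZ}) then gives $u>1$.

The three stages take $O(n\log n)$ steps. Since $h\ge\lambda^{J'}$, their probability is at least
\[
\Big(\frac b{2\delta}\Big)^{Cn}\,\frac{\lambda^{J'(J'+1)/2}}{(8\delta gJ')^{J'}}\,\frac h{4k\delta}
=\exp\Big(-(1+o(1))\frac{H^2}{2g}\Big).
\]
Repeating on disjoint blocks of time and using (\ref{rate}), we obtain $P\{\tau>\exp(c\,n\log^2n)\}\to0$ for every $c>c_w$. Together with (a), this proves (b). \hfill$\Box$

\section{Examples}\label{ex}

The following values come from the formulas above, not from simulation. Take $n=10$ and $d=w=1$, as in the experiments of \cite{SCY}.
\begin{center}
\begin{tabular}{c|c|l}
$\delta$&$K$&almost sure outcome from every initial state\\\hline
$0.05$&$1$&settles with at least $1$ follower\\
$0.60$&$3$&settles with at least $3$ followers\\
$0.85$&$7$&settles with at least $7$ followers\\
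$0.90$&$10$&settles with all $10$ followers\\
$0.95$&$20$&the noisy opinion is unbounded
\end{tabular}
\end{center}
Each lower bound is attained from some initial state. The window is $8/9<\delta\le9/10$. For a light leader with $w=1/8$, it moves to $1/9<\delta\le9/80$.

\section{Conclusions}\label{concl}

On the line and in the plane, one agent with mean-zero noise supported on a ball can bring an HK group to a leader placed anywhere. This holds for every initial state exactly when the quorum set by the noise equals the size of the group. For $n\ge3$, the weight of the leader can be chosen to allow any strength in $(\epsilon/n,(1-1/n)\epsilon]$, and no other. The strategy needs no knowledge of the opinions, but it does need the exact size of the group. For uniform noise and a fixed weight it can also be superexponentially slow.

\appendix
\section{Proof of Lemma \ref{steer}}

Choose $a\in(0,\delta')$ as follows. If $k<K$, take $a>\theta_k$. If $k\ge K$, then $\delta'=\delta$, and by left continuity of $\rho_k(\cdot)$ we can take $(1+1/w)\rho_k(a)>r$.

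Let $C$ be the closed circular cone around $e$ with half-angle $\alpha\in(0,\pi/4]$ satisfying $(r+2)\sin\alpha\le\beta$. For $d=1$ it is the half-line. Any two vectors in $C$ have nonnegative inner product. Choose $\eta>0$ such that the ball of radius $2\eta$ about $\frac12(a+\delta')e$ lies in $C\cap\{v:v\cdot e\ge a,\ |v|\le\delta'\}$. Prescribe all noise values in the concentric ball of radius $\eta$, and let $\gamma=\min\{\eta/n,\beta,1/2\}$.

At time $0$ all points are neighbors, so $|y(1)|\le\gamma$ and $u(1)=\xi(1)$. Hence $x_1(1)\in C$ and $y(2)=(ky(1)+\xi(1))/(k+w)\in C$. We claim that
\[
y(t)\in C\quad\text{and}\quad u(t)-\xi(t)\in C\qquad\text{for all }t\ge2.
\]
This holds at $t=2$ by (\ref{red}). When it holds, $|x_1|\ge\max\{|y|,|u|\}$, so there are only three possibilities.
\begin{enumerate}
\item[(i)] $|y|\le1$ and $|u|\le1$. Then (\ref{red}) applies.
\item[(ii)] $|y|>1\ge|u|$. Nobody sees the leader, $y(t+1)=y(t)+u(t)/k$ and $u(t+1)=\xi(t+1)$.
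\item[(iii)] $|u|>1$. Agent 1 is isolated, $y(t+1)=\nu y(t)$ for some $\nu\in[0,1]$, and $u(t+1)=u(t)+(1-\nu)y(t)+\xi(t+1)$.
\end{enumerate}
Each preserves the claim. Cases (ii) and (iii) persist once entered, and $j$ steps after entry we have $x_1\cdot e\ge ja/k$.

While (i) holds, $u\cdot e\ge a$. So $Y=w\,y\cdot e\ge0$ satisfies $Y(t+1)\ge(kY(t)+wa)/(k+w)$, and $Y(t)\ge a-o(1)$ as $t\to\infty$. If $a>w/(1+w)$, it follows that $x_1\cdot e>1$, and so $\chi=1$, from a fixed time on. After that,
\[
Y(t+1)\ge\frac{(k+w/k)Y(t)+wa}{k+w},\qquad u(t)\cdot e\ge a+\frac{Y(t)}k .
\]
The iterates of the first bound tend to $ak/(k-1)$. Thus for every $a$ there is a deterministic sequence $b_t\to\rho_k(a)$ such that $Y(t)\ge b_t$ and $u(t)\cdot e\ge b_t$ as long as (i) holds.

If $k<K$, then $\rho_k(a)>\min(w,1)$ by (\ref{equiv}), whereas (i) implies $Y\le w$ and $u\cdot e\le1$. So (i) ends by a fixed time. If $k\ge K$, then by a fixed time either (i) has ended or $x_1\cdot e\ge(1+1/w)b_t>r$. In all cases $|x_1|\ge r$ by a time $N$ that depends on neither $e$ nor the initial state.

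Up to the first such time, $|x_1|\le r+2$. Moreover $x_1(t)\in C$ for $t\ge1$, and $|x_1(0)|\le\beta$. So $x_1$ stays within $\beta$ of $\mathbb R_+e$, and we may take $p=\pi(\eta)^N$. \hfill$\Box$

\section{Proof of Lemma \ref{trap}}

By (\ref{equiv}), $\rho_k\le\min(w,1)$. So (\ref{red}) applies on $S_k$, and $|x_1|,|y|<r_k$ there. For $k\ge2$, agent 1 is connected to the leader through the cluster. For $k=1$ we have $\delta\le w/(1+w)$ and $r_1\le1$, so it sees the leader directly.

From a state in $S_k$, (\ref{red}) gives $|y(t+1)|<(k\rho_k/w+\rho_k)/(k+w)=\rho_k/w$. If $\delta\le w/(1+w)$, then $r_k\le1$, so $\chi=0$ and $|u(t+1)|\le\delta=\rho_k$. Otherwise $|u(t+1)|\le\delta+\rho_k/k=\rho_k$. Thus $S_k$ is invariant.

On $S_k$ the coefficients $a_t$ in (\ref{ar}) are bounded by a constant less than $1$; for $k=1$ this uses $\chi=0$. Also $|u(t)|\le|\xi(t)|+w|y(t)|$ for $t\ge1$. Hence, for any $\gamma>0$, a bounded run of sufficiently small noise leads from any state of $S_k$ to $|x_1|,|y|\le\gamma$. For small $\beta$, Lemma \ref{steer} with $r=r_k-\beta$ then brings $x_1$ within $3\beta$ of $r_ke$ with probability bounded below. By Lemma \ref{levy}, this happens infinitely often a.s. Let $e$ range over a countable dense set of unit vectors, and let $\beta\to0$ along a sequence. This gives the statement on limit points. Finally, (\ref{limits}) follows from $|x_1|-\rho_k\le|y|<\rho_k/w$. \hfill$\Box$

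\section{Proof of Lemma \ref{relax}}

Fix a state $x$, let $m$ be its noise-free update with $m_l=0$, and put $h=m-x$ and $D_i=\sum_{j\in\mathcal N_i}w_j$. Let $Q(v)=\sum w_iw_j|v_i-v_j|^2$, summed over the edges of the neighbor graph of $x$. Pairs that are not edges already contribute the maximum to $\En(x)$, so
\begin{equation}\label{drop}
\En(m)-\En(x)\le Q(m)-Q(x)=-2\sum_{i\in\V}D_i|h_i|^2+Q(h)\le-2\sum_{i\in\V}|h_i|^2 .
\end{equation}
Here we used $h_l=0$ and $Q(h)\le2\sum_{i\in\V}(D_i-1)|h_i|^2$.

Suppose a component $\Gamma$ has diameter greater than $\gamma$. It then has an edge longer than $\gamma/n$. Let $o$ be the leader if $l\in\Gamma$, and any member of $\Gamma$ otherwise. The part $Q_\Gamma$ of $Q$ coming from $\Gamma$ satisfies
\[
\min(w,1)\frac{\gamma^2}{n^2}\le Q_\Gamma(x)=-\sum_{i\in\Gamma\cap\V}D_i\,h_i\cdot(x_i-x_o)\le Mn^2\max_i|h_i| .
\]
By (\ref{drop}), $\En(m)\le\En(x)-\kappa$ with $\kappa=2\big(\min(w,1)\gamma^2/(Mn^4)\big)^2$.

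Adding the noise raises $\En$ by at most $2M|\xi|$. Take $N=n+\lceil M^2/\kappa\rceil+1$ and $\eta_0=\kappa/(8MN)$. The noise then adds at most $\kappa/4$ during $N$ steps, which gives the asserted energy bound.

A state that is not $\gamma$-resting either has a component of diameter greater than $\gamma$ or is followed by a merger. If none of $x(1),\dots,x(N-1)$ were $\gamma$-resting, there would be at least $\lceil M^2/\kappa\rceil+1$ drops of size $\kappa$. This contradicts $0\le\En\le M^2$. \hfill$\Box$

\section{Proof of Lemma \ref{merge}}

Apply Lemma \ref{relax} with $\gamma=1/8$, and choose $0<\eta\le\min\{\eta_0,\delta,1/16\}$ with $4n\eta^2\le\kappa/4$. Let $i,j$ belong to different clusters in the component of agent 1. We run the following protocol until either $x_i=x_j$, or one of $1,i,j$ is in the component of the leader.

First prescribe $|\xi|\le\eta$ until the state is $\gamma$-resting. Then repeat the following stage. The component $P$ of agent 1 contains at most one cluster, so one of $i,j$, say $j$, lies outside $P$. The cluster of $j$ is then a whole component. At each step, prescribe $\xi$ within $\eta/2$ of $\eta e$, where $e$ is the unit vector from the barycenter of $P$ towards $x_j$. Continue until an edge appears between two different components.

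During these steps $P$ has diameter at most $2\eta$, a cluster at the leader moves towards the leader, and all other clusters stay put. The barycenter of $P$ moves by $\xi/|P|$, so its distance to $x_j$ drops by at least $\eta/(2n)$ per step. If that distance is $\Delta$ at the start of the stage, the new edge appears within $2n\Delta/\eta+1$ steps.

No point moves more than $1/4$ in one of these steps, so the new edge is longer than $1/2>\gamma$. At that moment the energy exceeds its value at the start of the stage by at most $4n\eta^2\le\kappa/4$, since only pairs inside $P$ can contribute more than before. End the stage by prescribing $|\xi|\le\eta$ until the state is $\gamma$-resting again. By Lemma \ref{relax}, the whole stage lowers the energy by at least $\kappa/2$.

Hence at most $2M^2/\kappa$ stages can be completed. Agents move at most $2$ per step, so a stage that starts at time $t$ has $\Delta\le n+4t+1$. The protocol therefore stops within a number $N^*$ of steps that does not depend on the initial state. Put $L=2N^*+2n+1$. If $|x_1(0)|\ge L$, then agents $1,i,j$ have norm greater than $n$ throughout, and cannot be in the component of the leader. So the protocol stops with $x_i=x_j$, and we may take $p=\pi(\eta/2)^{N^*}$. \hfill$\Box$

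\begin{thebibliography}{99}
\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artificial Societies and Social Simulation}, 5(3), 2002.
\bibitem{SCH} W. Su, G. Chen and Y. Hong, Noise leads to quasi-consensus of Hegselmann--Krause opinion dynamics, \emph{Automatica}, 85:448--454, 2017.
\bibitem{Full} W. Su, J. Guo, X. Chen and G. Chen, Noise-induced synchronization of Hegselmann--Krause dynamics in full space, \emph{IEEE Trans. Autom. Control}, 64(9):3804--3808, 2019.
\bibitem{High} W. Su, M. Jiang, Y. Yu and G. Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann--Krause dynamics, arXiv:2507.08900.
\bibitem{SCY} W. Su, G. Chen and Y. Yu, Finite-time elimination of disagreement of opinion dynamics via covert noise, \emph{IET Control Theory \& Applications}, 12(4):563--570, 2018. Numbering follows arXiv:1611.01732.
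\bibitem{Control} W. Su, X. Chen, Y. Yu and G. Chen, Noise-based control of opinion dynamics, arXiv:1806.03781.
\bibitem{Frag} W. Su, J. Guo, X. Chen and G. Chen, Robust fragmentation modeling of Hegselmann--Krause-type dynamics, arXiv:1712.04277.
\bibitem{RMF} M. Roozbehani, A. Megretski and E. Frazzoli, Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms, \emph{Proc. 47th IEEE Conference on Decision and Control}, 2008.
\bibitem{Mart} A. Martinsson, An improved energy argument for the Hegselmann--Krause model, arXiv:1501.02183.
\bibitem{CW} B. Chazelle and C. Wang, Inertial Hegselmann--Krause systems, \emph{IEEE Trans. Autom. Control}, 62(8):3905--3913, 2017.
\bibitem{Chen} G. Chen, Small noise may diversify collective motion in Vicsek model, \emph{IEEE Trans. Autom. Control}, 62(2):636--651, 2017.
\bibitem{CF} K. L. Chung and W. H. J. Fuchs, On the distribution of values of sums of random variables, \emph{Mem. Amer. Math. Soc.}, 6, 1951.
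\end{thebibliography}

\end{document}
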